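# Universality of Newton's method near the minimizer of a convex polynomial and at semistable solutions of subanalytic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the behavior of Newton's method with full steps near a solution of $0\in f(x)+F(x)$ with subanalytic data. All our constructions have $F=\{0\}$. Given any rational map without poles from a sphere to itself, we construct a strictly convex polynomial whose Newton iteration reproduces this map exactly, alternating between two copies of the sphere, in every neighborhood of its degenerate minimizer. These copies attract an open set of starting points. With one more variable, they attract a set of density one at the minimizer. The statement with an open set also holds for a convex semialgebraic function with locally Lipschitz gradient, at a semistable and hemistable solution.

Without convexity, we reproduce every Lipschitz subanalytic map fixing the origin at a semistable and hemistable zero. At such a zero the method can fail from almost every nearby starting point. For semialgebraic equations in twelve variables, its local convergence at such a zero is a $\Pi^1_1$-complete property.

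**Keywords:** variational inclusion; Newton's method; semistability; hemistability; subanalytic function; convex polynomial; universality.

**Mathematics Subject Classification:** 49M15, 49J53, 65K10, 14P15, 37N40.

## 1 Introduction

Since Robinson's work [17], equations, complementarity problems and optimality conditions have been treated together as variational inclusions

$$0\in f(x)+F(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $F$ is set-valued. Newton's method for (1) is

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad A_k\in\partial^\circ f(x_k),\tag{2}$$

where $\partial^\circ f$ is the Clarke Jacobian. The central question of the local theory is which properties of a solution make (2) converge to it.

For smooth $f$, Bonnans [4] showed that two properties give superlinear convergence. The first, semistability, is an error bound. The second, hemistability, says that the Newton step exists and is small. Izmailov and Solodov [11] extended his theorem to inexact steps. For nonsmooth $f$, the standard theorems impose regularity on the linearized problems instead [16, 10, 6]. They also restrict $f$, since Kummer [13] found a Lipschitz function of one variable on which the method cycles. Subanalytic Lipschitz maps are semismooth [2], which rules out his example.

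Cabuzel, Piétrus and Burnet [5] asked whether Bonnans' two properties suffice for subanalytic $f$, and stated that they do. Their proofs use the estimate of [2] at a moving base point, with a constant assumed uniform in that point. The function $|x|$ shows that this uniformity can fail. We shall see that Theorems 3.1, 3.2, 4.1 and 4.2 of [5] are false as stated.

The underlying question remains: does a tame structure, perhaps together with convexity, restrict what Newton's method can do near a solution? At singular zeros of smooth systems, Griewank [7] obtained starlike domains of convergence under a regularity condition. Griewank and Osborne [8] found divergent and chaotic behavior without it. For degenerate convex and monotone problems, convergence theorems such as those of Lee and Wright [14] concern regularized methods. Bolte and Pauwels [3] constructed many counterexamples in convex optimization, including one for the Newton flow, but their functions are of class $C^k$ and are not claimed to be tame.

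We give three negative answers.

- Every rational self-map without poles of a sphere, or of a nonsingular algebraic subset of a sphere, is reproduced by Newton's method for a strictly convex polynomial, arbitrarily close to the minimizer. The minimizer is hemistable, and the copies attract an open set. It can be made semistable as well if we allow a convex semialgebraic function with locally Lipschitz gradient (Theorem 3.1).
- If we give up hemistability, the proportion of starting points in a ball of radius $r$ from which Newton's method finds the minimizer of a strictly convex polynomial can be $O(r^\ell)$, for any prescribed $\ell$ (Theorem 3.2).
- If we give up convexity, all Newton sequences near a semistable and hemistable zero can be made to follow a prescribed Lipschitz subanalytic map fixing the origin (Theorem 4.1). Local convergence at such zeros then has no arithmetical characterization, even for semialgebraic data (Theorem 4.2).

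The mechanism can be seen in the function

$$\sqrt{u^4+v^4}+3u^4+8u^3v+8u^2v^2+8uv^3+3v^4 .$$

A direct computation shows that its Newton iteration exchanges $(t,0)$ and $(0,t)$ for every $t\ne0$. We first construct convex polynomials with the same cycles. We then use the cycle as a clock that drives the remaining variables through mixed second derivatives.

Embedding arbitrary dynamics in a restricted class of systems is in the spirit of Tao [20]. Undecidability of stability is known for saturated linear systems [1] and, recently, for polynomial vector fields [12, 19]. We do not use these results. Our last proof borrows Moore's coding of machines by piecewise affine maps [15] and the idea of a recurring state from Harel [9].

Section 2 contains the definitions and two elementary lemmas. Section 3 treats convex functions, and Section 4 treats semistable and hemistable zeros of subanalytic maps.

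## 2 Preliminaries

Norms are Euclidean unless stated otherwise, $B_r$ is the ball of radius $r$ about the origin, and $a_+=\max(a,0)$. The letter $C$ denotes a positive constant that may change from line to line. From now on $F=\{0\}$ and the solution is $x^*=0$. A Newton sequence that reaches $0$ stays there.

### 2.1 Semistability, hemistability and local convergence

**Definition 2.1** [4, 5] *The zero $0$ of $f$ is semistable if $\|x\|\le C\|f(x)\|$ near $0$. It is hemistable if, for $x$ near $0$ and $A\in\partial^\circ f(x)$, the equation $f(x)+A\eta=0$ has a solution $\eta$ that tends to $0$ with $x$.*

We call Newton's method *locally convergent* if every sequence (2) starting close enough to $0$ tends to $0$.

Let $f=\nabla\phi$. Where $\nabla^2\phi(x)$ is invertible, the next iterate $x^+=N_\phi(x)$ is the unique solution of

$$R_\phi(x,x^+):=\nabla\phi(x)+\nabla^2\phi(x)(x^+-x)=0 .$$

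The residual $R_\phi$ is linear in $\phi$. If $\phi$ is homogeneous of degree $d\ge2$, Euler's identity gives

$$R_\phi(x,x^+)=\nabla^2\phi(x)(x^+-\lambda_dx)=\nabla^2\phi(x)x^+-(d-2)\nabla\phi(x),\qquad\lambda_d=\frac{d-2}{d-1}.\tag{3}$$

### 2.2 Regular dynamical systems

**Definition 2.2** *A regular system is a pair $(M,T)$ with the following properties.*

- *$M$ is a nonempty submanifold of the unit sphere of $\mathbb R^m$. It is the zero set of a polynomial map $h$, and its tangent space at each point $y$ is $\ker h'(y)$.*
- *$T:M\to M$ has the form $P/W$, where $P$ is a polynomial map and $W$ is a polynomial without zeros on $M$.*

Examples are rotations of spheres, linear endomorphisms of tori, and all rational maps of the Riemann sphere. Moreover, every smooth self-map of a closed ball is, in a stereographic chart, a $C^1$ limit of regular systems. To see this, extend it to a smooth map from the sphere to the chart, approximate by a polynomial map, and compose with the inverse stereographic projection.

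Write $x=(u,v,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, and put

$$\iota_0(y)=(1,0,y,0),\qquad\iota_1(y)=(0,1,0,y),\qquad Z=\iota_0(M)\cup\iota_1(M).$$

Define $\tau:Z\to Z$ by $\tau(\iota_j(y))=\iota_{1-j}(Ty)$. Thus $\tau$ applies $T$ and changes the copy of $M$.

**Definition 2.3** *A sequence $(x_k)$ follows $T$ if there are $t>0$ and $\zeta_k\in Z$ such that $x_k-t\zeta_k$ and $\zeta_{k+1}-\tau(\zeta_k)$ tend to $0$ geometrically.*

For such a sequence, $\|x_k\|$ has a positive limit.

### 2.3 Two lemmas

The first lemma is Finsler's lemma with a parameter.

**Lemma 2.1** *Let $H\succeq0$ and $G$ be continuous families of symmetric matrices on a compact metric space. Suppose that at each point $G$ is positive definite on $\ker H$. Then there is $\mu>0$ such that $KH+G\succeq\mu I$ everywhere, for all large $K$.*

**Proof:** Otherwise there are points and unit vectors $w_j$ with $w_j^\top(jH+G)w_j\le1/j$. A convergent subsequence gives a unit vector $w$ with $Hw=0$ and $w^\top Gw\le0$. □

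**Lemma 2.2** *Let $\Sigma=\{t\zeta:0<t<t_*,\ \zeta\in Z\}$, and let $N$ be a $C^2$ map near $\Sigma$ with $N(t\zeta)=t\tau(\zeta)$. Suppose that the maps induced by $N'$ on the quotients by the tangent spaces of $\Sigma$ have norm at most $\vartheta<1$, for some continuous family of norms. Then every orbit starting in a suitable open neighborhood of $\Sigma$ follows $T$.*

**Proof:** Fix $t_0\in(0,t_*)$, a compact interval $I\subset(0,t_*)$ with $t_0$ in its interior, and $\vartheta_1\in(\vartheta,1)$. Use tubular coordinates $x=t\zeta+\nu$, and let $|\nu|$ be the given norm of the normal vector $\nu$. For $t\in I$ and small $\nu$, Taylor's formula gives

$$|\nu^+|\le\vartheta_1|\nu|,\qquad|t^+-t|+\|\zeta^+-\tau(\zeta)\|\le C|\nu|.$$

If the orbit starts close enough to $t_0Z$, summing the geometric series shows that $t$ never leaves $I$. The same estimates then give the conclusion. □

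## 3 Analysis of Newton's method for convex functions

We begin with the clock. By (3), a form of degree $d$ is compatible with the step $(t,0)\mapsto(0,t)$ exactly when its Hessian at $(1,0)$ annihilates $(-\lambda_d,1)$. In high degree this is possible for convex forms.

**Lemma 3.1** *For every sufficiently large even $d$ there is a binary form $\varphi_d$ of degree $d$ such that*

$$\varphi_d(u,v)=\varphi_d(v,u),\qquad\varphi_d(u,v)-(u+\lambda_dv)^d\ \text{ is divisible by }v^4,$$

*and $\nabla^2\varphi_d(u,v)\succ0$ whenever $uv\ne0$.*

**Proof:** We first solve the problem obtained in the limit $d\to\infty$. Choose a smooth even function $\chi$ such that:

- $\chi(s)=s^2/2$ for $|s|\ge2$, and $\chi'(1)=1/2$;
- $\chi''>0$ except at $\pm1$, where $\chi''=\chi'''=0<\chi''''$.

To do so, prescribe $\chi''$ with $\int_0^1\chi''=1/2$ and $\int_0^2\chi''=2$, and adjust the additive constant.

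The function $e^{\chi-s^2/2}-1$ is even and compactly supported. By density of Hermite functions in the Schwartz space, it can be approximated in $C^4(\mathbb R)$ by $\pi(s)e^{-s^2/2}$, with $\pi$ an even polynomial. After adding a small even polynomial of degree at most six to $\pi$, the two functions have the same 3-jets at $\pm1$. Put

$$\chi_1=\log\big(e^{s^2/2}+\pi\big).$$

If the approximation is close enough, $\chi_1$ is well defined, has the 3-jets of $\chi$ at $\pm1$, and satisfies $\chi_1''''(\pm1)>0$ and $\chi_1''>0$ away from $\pm1$. Fix such a $\pi$.

Now put $p_d(s)=(1+s^2/d)^{d/2}+\pi_d(s)$. Here $\pi_d-\pi$ is the even polynomial of degree at most six for which $p_d$ has the same 3-jet at $s=1$ as

$$e^{\chi(1)}\Big(1+\frac{s-1}{2(d-1)}\Big)^d .$$

This jet tends to that of $e^{\chi_1}$, so $\pi_d\to\pi$. Define

$$\varphi_d(u,v)=e^{-\chi(1)}(u+v)^d\,p_d\Big(\frac{u-v}{u+v}\Big).$$

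For large even $d$ this is a symmetric form with the required divisibility property. It remains to check the Hessian.

Write $u+v=r\cos\theta$ and $u-v=\sqrt d\,r\sin\theta$. By evenness we may assume $|\theta|\le\pi/2$. Then $\varphi_d$ is a positive multiple of $r^d(1+g(\theta))$, where $g=\cos^d\theta\;\pi_d(\sqrt d\tan\theta)$. Its Hessian is congruent to

$$\begin{pmatrix}d(d-1)(1+g)&(d-1)g'\\(d-1)g'&d(1+g)+g''\end{pmatrix}.$$

This matrix is positive definite if $|g|$, $|g'|/\sqrt d$ and $|g''|/d$ are at most $1/4$.

The function $g$ is a combination, with bounded coefficients, of the terms $\cos^{d-j}\theta\,(\sqrt d\sin\theta)^j$ for $j\le J$, where $J$ is independent of $d$. Put $\sigma=\sqrt d\,\theta$. Since $\cos\theta\le e^{-\theta^2/2}$, the three quantities above are at most $C(1+|\sigma|)^{J+2}e^{-\sigma^2/4}$ for large $d$. Hence the Hessian is positive definite for $|\sigma|\ge\sigma_0$, with $\sigma_0$ independent of $d$.

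For large $d$, the remaining directions have $|s|\le2\sigma_0$, where $s=(u-v)/(u+v)$. There $p_d>0$, and the Hessian is positive definite exactly when

$$E_d:=(\log p_d)''+\tfrac1d\big((\log p_d)'\big)^2>0 .$$

On this interval $E_d\to\chi_1''$ in $C^2$. Also $E_d=E_d'=0$ at $\pm1$, because $p_d$ has there the 3-jet of a $d$-th power of an affine function. Since $\chi_1''''(\pm1)>0$, we obtain $E_d>0$ away from $\pm1$ for large $d$. The values $s=\pm1$ correspond to $uv=0$. □

We can now state the main result.

**Theorem 3.1** *Let $(M,T)$ be a regular system in $\mathbb R^m$. There is a polynomial $\phi$ on $\mathbb R^{2m+2}$ with the following properties.*

*(a) $\nabla\phi(0)=0$ and $\nabla^2\phi(x)\succ0$ for all $x\ne0$. Thus $\phi$ is strictly convex, with minimizer $0$.*

*(b) $\|N_\phi(x)\|\le C\|x\|$ near $0$. Thus $0$ is a hemistable zero of $\nabla\phi$.*

*(c) $N_\phi(t\,\iota_j(y))=t\,\iota_{1-j}(Ty)$ for all $t>0$, $y\in M$ and $j\in\{0,1\}$.*

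*(d) There is an open set, containing $tZ$ for all small $t>0$, from which every Newton sequence follows $T$.*

*There is also a semialgebraic function $\phi$ satisfying (a)–(d), of class $C^2$ away from $0$ and with locally Lipschitz gradient, for which $0$ is in addition a semistable zero of $\nabla\phi$.*

**Proof:** Write $c=(u,v)$ and $Y=(y,z)$, and let $S(u,v,y,z)=(v,u,z,y)$. For $y\in M$, let $\Pi_y$ be the orthogonal projection of $\mathbb R^m$ onto the normal space of $M$ at $y$.

*Step 1: normalization of $T$.* Include $\|y\|^2-1$ among the components of $h$. Replace $(P,W)$ by a large multiple of $(WP,\,W^2+\|h\|^2)$. This does not change $T$ on $M$, and it gives $W\ge2$ on $\mathbb R^m$. We now regard $T=P/W$ as defined on $\mathbb R^m$.

The pseudoinverse $(h')^\dagger$ is continuous on $M$, and $(h')^\dagger h'=\Pi$. Approximate $T'(h')^\dagger$ uniformly on $M$ by a polynomial matrix $G$, and replace $P$ by $P-WGh$. Again $T$ is unchanged on $M$, and we obtain

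$$\|T'(y)\Pi_y\|\le\tfrac18\qquad(y\in M).\tag{4}$$

Fix an even $D\ge\deg P+\deg W+10$ such that Lemma 3.1 applies in degrees $D-2$, $D$ and $D+2$. Put

$$\lambda=\lambda_D,\qquad\omega=\frac1{4D},\qquad\omega'=\frac{D-2}2\,\omega\le\frac18,\qquad\varepsilon=\frac{\omega}{D\,2^{D/2-1}} .$$

Three large constants $L$, $L'$ and $K$ will be chosen, in this order.

*Step 2: a form that carries $T$.* Let $A_0=\varepsilon2^{D/2}+L/2$, and set

$$\begin{aligned}
B(Y)&=\lambda DA_0+\tfrac12(D-2)(L+\omega)(\|y\|^2-1)-z\cdot P(y),\\
\Gamma(y)&=(D-2)\lambda DA_0+W(y)-\omega .
\end{aligned}$$

Let $\psi_0$ be the form of degree $D$ with

$$\psi_0(1,v,y,z)=\tfrac L2\|y\|^2+\tfrac12(W(y)-\omega)\|z\|^2+vB(Y)+\tfrac12v^2\Gamma(y).$$

By the choice of $D$, it is divisible by $u^4$. Define the $S$-invariant form

$$\psi=\varepsilon\|x\|^D+\psi_0+\psi_0\circ S+L'u^4v^4\|x\|^{D-8}.$$

The last two terms are divisible by $v^4$. Hence $\psi(1,v,Y)=A(Y)+vB(Y)+O(v^2)$, where

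$$A(Y)=\varepsilon(1+\|Y\|^2)^{D/2}+\tfrac L2\|y\|^2+\tfrac12(W(y)-\omega)\|z\|^2 .$$

At $x=\iota_0(y)$ with $y\in M$ we have

$$A=A_0,\qquad\nabla A=((L+\omega)y,\,0),\qquad\nabla^2A=\begin{pmatrix}(L+\omega)I+\omega'yy^\top&0\\0&WI\end{pmatrix},$$

$$B=\lambda DA_0,\qquad\nabla B=((D-2)(L+\omega)y,\,-P),\qquad\psi_{vv}=\Gamma+\omega .$$

We claim that

$$R_\psi(\iota_0(y),\iota_1(Ty))=0\qquad(y\in M).\tag{5}$$

For $x=(1,0,Y)$ and $x^+=(0,1,Y^+)$, formula (3) shows that the $Y$-component of $R_\psi$ is

$$\nabla B(Y)+\nabla^2A(Y)Y^+-(D-2)\nabla A(Y).\tag{6}$$

It vanishes at $Y=(y,0)$ and $Y^+=(0,Ty)$, because $P=WT$. Since $\|Ty\|=1$, the $v$-component is

$$\psi_{vv}+\nabla B\cdot Y^+-(D-2)B=\Gamma+\omega-W-(D-2)\lambda DA_0=0 .$$

Finally, Euler's identity gives

$$x\cdot R_\psi=(D-1)\nabla\psi\cdot x^+-(D-2)D\psi=(D-1)\lambda DA_0-(D-2)DA_0=0 .$$

The vector $x$ and the $v$- and $Y$-directions span the space, so (5) holds.

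*Step 3: convexity in $Y$.* Outside a ball independent of $L$, the Hessian of the first term of $A$ dominates that of the third, which has lower degree. Inside this ball, the $zz$-block of $\nabla^2A$ is at least $I$. Lemma 2.1 therefore gives $\nabla^2A\succ0$ everywhere for large $L$. At points with $c=0$ and $Y\neq0$ we have $\nabla^2\psi=\varepsilon\nabla^2\|x\|^D\succ0$.

By homogeneity and symmetry, $\psi_{YY}\succ0$ on the part of the unit sphere where $uv=0$. On the rest of the sphere, $u^4v^4\|x\|^{D-8}$ has positive definite Hessian in $Y$. A second use of Lemma 2.1 gives, for large $L'$,

$$\psi_{YY}\succ0\quad\text{if }x\ne0,\qquad\nabla^2\psi\succ0\quad\text{if }c=0\text{ and }Y\ne0.\tag{7}$$

*Step 4: proof of (a), (b) and (c).* Put

$$\phi=K(q+\varphi_D+\varphi_{D+2})+\psi,$$

where the forms $\varphi_d$ are evaluated at $c$. In the polynomial case, take $q=\varphi_{D-2}$ and $\lambda'=\lambda_{D-2}$. In the semistable case, take $\lambda'=\lambda_2=0$ and

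$$q=a+\frac{(b-a)_+^3}{3b^2},\qquad a=\sqrt{u^4+v^4},\qquad b=\tfrac12\|Y\|^2,$$

where the fraction is read as $0$ when $b=0$.

We record the properties of this second choice. As a function of $(a,b)$, $q$ is convex, because the fraction is the perspective of a convex function. It is nondecreasing in both variables, and $\partial q/\partial a>0$ when $a>0$. Thus $q$ is convex in $x$, and $\nabla^2q\succeq(\partial q/\partial a)\nabla^2a$ when $c\ne0$. For $a<b$ it equals $b/3+a^2/b-a^3/(3b^2)$, so it is $C^2$ everywhere away from $0$. It is positive there and homogeneous of degree two, so its gradient is Lipschitz. Near $t\iota_0(M)$ it equals $a=u^2+O(v^4)$.

In both cases, $\nabla^2(q+\varphi_D)$ and $\nabla^2(\varphi_D+\varphi_{D+2})$ are positive semidefinite. At points with $c\ne0$, their kernels contain only vectors with zero $c$-component. For $uv\ne0$ this follows from Lemma 3.1. For $uv=0$ it follows because $\lambda'$, $\lambda_D$ and $\lambda_{D+2}$ are distinct.

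By (7), Lemma 2.1 applies on the unit sphere to each of these two matrices, with $G=\nabla^2\psi$. Use the first for $\|x\|\le1$ and the second for $\|x\|\ge1$. Homogeneity then gives, for all large $K$,

$$\nabla^2\phi(x)\succeq\mu\|x\|^{D-2}I\qquad(x\ne0).\tag{8}$$

This proves (a).

Applying (3) to each homogeneous part of $\phi$, we find $R_\phi(x,\lambda'x)=O(\|x\|^{D-1})$, since $q$ contributes nothing. With (8), this gives $N_\phi(x)-\lambda'x=O(\|x\|)$, which proves (b).

At $t\iota_0(y)$, each of $q$, $\varphi_D$ and $\varphi_{D+2}$ has the 3-jet of $(u+\lambda_dv)^d$, where $d$ is its degree. By (3), its residual vanishes when $c^+=(0,t)$. Together with (5), homogeneity and symmetry, this proves (c).

In the semistable case, $x\cdot\nabla\phi(x)=2Kq(x)+O(\|x\|^D)$. Hence $\|x\|\le C\|\nabla\phi(x)\|$ near $0$.

*Step 5: proof of (d).* The function $\phi$ is analytic near $\Sigma$, so it suffices to verify the contraction hypothesis of Lemma 2.2. By symmetry we work at $t\iota_0(y)$, with $t\le1$. The quotient by the tangent space of $\Sigma$ has coordinates

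$$\big(\delta v,\ \Pi_y(\delta y-y\,\delta u),\ \delta z\big).$$

Take a representative $\delta=(0,\delta v,\nu,\delta z)$ with $\nu$ normal to $M$, and let $\delta^+=N_\phi'\,\delta$. The coordinates of $\delta^+$ at the image point are

$$\big(\delta u^+,\ \nu^+,\ \delta y^+\big),\qquad\nu^+=\Pi_{Ty}(\delta z^+-Ty\;\delta v^+).$$

We find $\delta^+$ by linearizing $R_\phi=0$.

Suppose first that $\delta c=\delta c^+=0$. Differentiating (6) gives

$$\begin{aligned}
\big((L+\omega)I+\omega'yy^\top\big)\delta y^+&=(D-2)\omega'(y\cdot\nu)\,y+P'(y)^\top\delta z-(Ty\cdot\delta z)(\nabla W+\omega'y),\\
\delta z^+&=T'(y)\nu-\frac{\omega'}W(y\cdot\nu)\,Ty+(D-2)\delta z .
\end{aligned}$$

By (4), with $C$ independent of $L$,

$$\|\delta y^+\|\le\frac CL\big(\|\nu\|+\|\delta z\|\big),\qquad\|\delta z^+\|\le\tfrac14\|\nu\|+D\|\delta z\| .$$

In general, the linearized $Y$-component has additional terms in $\delta c$ and $\delta c^+$. It involves only $\psi$, so after division by $t^{D-2}$ it is independent of $t$ and $K$. For $L$ large enough we obtain

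$$\|\nu^+\|+4D\|\delta y^+\|\le\tfrac12\big(\|\nu\|+4D\|\delta z\|\big)+C\big(|\delta v|+\|\delta c^+\|\big),\tag{9}$$

and also $\|\delta Y^+\|\le C(\|\delta\|+\|\delta c^+\|)$. Here and below, constants are independent of $t$ and $K$.

We turn to the $c$-component. The linearized residual of a clock term of degree $d$ is its Hessian applied to $\delta c^+-\lambda_d\,\delta c$. Let

$$\Lambda(u,v)=\big(-\lambda\lambda'v,\ u+(\lambda+\lambda')v\big).$$

Composition with $\Lambda$ multiplies $u+\lambda v$ by $\lambda$, and multiplies $u+\lambda'v$ by $\lambda'$. Let $H$ be the Hessian in $c$ of $q+\varphi_D+\varphi_{D+2}$. The linearized $c$-component is therefore

$$KH(\delta c^+-\Lambda\delta c)=O(Kt^D)\|\delta\|+O(t^{D-2})\big(\|\delta\|+\|\delta^+\|\big).$$

Since $\|H^{-1}\|\le Ct^{2-D}$, the bound on $\delta Y^+$ gives, for large $K$,

$$\delta c^+=\Lambda\delta c+O(t^2+1/K)\|\delta\|.\tag{10}$$

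In particular, $\delta u^+=-\lambda\lambda'\delta v+O(t^2+1/K)\|\delta\|$, and $\lambda\lambda'<1$.

Give the quotient the norm $C_1|\delta v|+\|\nu\|+4D\|\delta z\|$. By (9) and (10), the induced map has norm at most

$$\max\big(\tfrac12,\ \lambda\lambda'+C/C_1\big)+O\big(C_1(t^2+1/K)\big).$$

Choose $C_1$ large, then $K$ large and $t_*$ small. The bound is then uniformly less than $1$ for $t<t_*$, and Lemma 2.2 proves (d). □

For example, the squaring map of the circle gives a strictly convex polynomial in six variables whose Newton map has compact invariant sets of entropy $\log2$ in every neighborhood of the minimizer.

The open set in (d) may be thin. The next result makes it contain nearly all starting points near the minimizer. We identify $\mathbb R^{2m+2}$ with the hyperplane $s=0$ of $\mathbb R\times\mathbb R^{2m+2}$.

**Theorem 3.2** *Let $(M,T)$ be a regular system in $\mathbb R^m$, and let $\ell\ge1$. There is a polynomial $\Phi(s,x)$ on $\mathbb R^{2m+3}$ that satisfies (a), (c) and (d) of Theorem 3.1 and has the following property. The proportion of points of $B_r$ whose Newton sequence does not follow $T$ is $O(r^\ell)$ as $r\to0$. In particular, the set of points from which Newton's method converges to the minimizer has density zero there.*

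**Proof:** Take the polynomial $\phi$ above, with $D\ge2\ell+6$ and $t_*\le1/4$. Let $e$ be a positive multiple of a point of $Z$, so small that $\|e\|\le1/4$ and

$$\bar x:=\frac{2+\|e\|^2}{2-3\|e\|^2}\,e\in\Sigma .$$

Put

$$w(x)=1+\tfrac12\|x+e\|^2,\qquad\Phi(s,x)=\phi(x)+s^2w(x)+K's^4 .$$

The Schur complement of the positive entry $\Phi_{ss}$ in $\nabla^2\Phi$ is at least

$$\nabla^2\phi+\Big(s^2-\frac{4s^2\|x+e\|^2}{2w+12K's^2}\Big)I .$$

If $\|x+e\|\le1/2$, the fraction is at most $s^2/2$. Otherwise $\|x\|\ge1/4$, and the fraction is at most $4\|x\|^2/(3K')$, which is dominated by (8) for large $K'$. This proves (a).

For $s\ne0$, write the Newton step as $(\alpha s,\eta)$. The Newton equations become

$$\begin{aligned}
(w+6K's^2)\alpha+(x+e)\cdot\eta&=-(w+2K's^2),\\
(I+s^{-2}\nabla^2\phi)\,\eta+(1+2\alpha)(x+e)&=-s^{-2}\nabla\phi .
\end{aligned}\tag{11}$$

On $s=0$ we have $N_\Phi=N_\phi$, which gives (c). Since $\Phi$ is even in $s$, the derivative of $N_\Phi$ is block diagonal there. By the first equation of (11), its multiplier in the $s$-direction is $-(x+e)\cdot\eta/w$. On $\Sigma$ we have $\|x\|=\sqrt2\,t$ and $\|\eta\|=2t$, so this multiplier has modulus less than $1/2$. Lemma 2.2, applied in the larger space, gives (d).

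Now let $s$, $x$, $s^{-2}\nabla\phi$ and $s^{-2}\nabla^2\phi$ tend to zero. The system (11) tends to a nonsingular system whose solution has $\eta=\bar x$. Near $0$ we have $\|\nabla\phi\|+\|\nabla^2\phi\|=O(\|x\|^{D-4})$. Hence, for a large constant $C$, every small point with

$$|s|>C\|x\|^{D/2-2}$$

is mapped in one step into the open set of (d). The other points make up a proportion $O(r^{D/2-3})$ of $B_r$. □

**Remark 3.1** The minimizer in Theorem 3.2 is not hemistable, since the first step does not tend to zero. Both theorems concern full Newton steps, without line search or regularization. We do not know whether, for a convex polynomial, the method can fail from almost every starting point.

## 4 Analysis of the subanalytic Newton method at semistable and hemistable solutions

When $f$ need not be a gradient, we can control all Newton sequences at once. Write $x=(U,V)$, with $U=(u,y)$ and $V=(v,z)$ in $\mathbb R\times\mathbb R^m$.

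**Theorem 4.1** *Let $T:\mathbb R^m\to\mathbb R^m$ be Lipschitz and subanalytic, with $T(0)=0$, and put $\widehat T(U)=(\tfrac12\|U\|,\,T(y))$. There is a locally Lipschitz subanalytic map $f:\mathbb R^{2m+2}\to\mathbb R^{2m+2}$, semialgebraic if $T$ is, with the following properties.*

*(a) The point $0$ is a semistable and hemistable zero of $f$.*

*(b) For small $x\ne0$, every matrix in $\partial^\circ f(x)$ is invertible. The corresponding Newton iterate has norm at most $C\|x\|$ and lies in $\{U=0\}\cup\{V=0\}$.*

*(c) For every $U\ne0$, the only Newton iterate of $(U,0)$ is $(0,\widehat TU)$, and the only Newton iterate of $(0,U)$ is $(\widehat TU,0)$.*

*Consequently, Newton's method is locally convergent if and only if $T^k(y)\to0$ for all small $y$.*

**Proof:** Let $\kappa\ge1$ be a Lipschitz constant of $T$, and let $\varepsilon=1/(4\kappa^2)$. For $U\ne0$ and $\|V\|\le\|U\|$, put $\sigma=\|V\|^2/\|U\|^2$ and $\beta=(1-\sigma)^2$. Define

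$$\gamma=\Big(\|U\|v+\tfrac12\|U\|^2,\ \ \varepsilon\big(\|U\|z-2vT(y)\big)\Big),\qquad g(U,V)=(1-\beta)V+\beta\gamma .$$

Set $f(0)=0$ and, for $x\neq0$,

$$f(U,V)=\begin{cases}(U,\ g(U,V))&\text{if }\|V\|\le\|U\|,\\(g(V,U),\ V)&\text{if }\|U\|\le\|V\|.\end{cases}$$

Where $\|U\|=\|V\|\neq0$, both $\beta$ and its gradient vanish. There $f(x)=x$ and $\partial^\circ f(x)=\{I\}$, so the Newton iterate is $0$.

The map $(1-\beta)V$ is homogeneous of degree one. The map $\gamma$ is $O(\|U\|^2)$, and its generalized derivatives are $O(\|U\|)$. Hence $f$ is locally Lipschitz. The formulas show that it is subanalytic, and semialgebraic if $T$ is. Since $\|f(x)\|\ge\|x\|/\sqrt2$, the zero is semistable.

By symmetry, we may now assume $\|V\|<\|U\|$. The partial derivative $g_V$ is continuous, and

$$g_V=(1-\beta)I+4(1-\sigma)\frac{VV^\top}{\|U\|^2}+\beta\gamma_V+\gamma\,(\nabla_V\beta)^\top .$$

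By the choice of $\varepsilon$, the symmetric part of $\gamma_V$ is at least $\frac\varepsilon2\|U\|I$. The last term has norm at most $C\|U\|\sqrt\sigma\le\sigma/2+C^2\|U\|^2$. Since $1-\beta\ge\sigma$, the symmetric part of $g_V$ is at least

$$\Big(\frac\sigma2+\frac\varepsilon2(1-\sigma)^2\|U\|-C^2\|U\|^2\Big)I .$$

Thus $\|g_V^{-1}\|\le C/\|U\|$ for small $U$.

Every $A\in\partial^\circ f(x)$ is block triangular, with diagonal blocks $I$ and $g_V$. By Euler's identity for $\beta$ and $(1-\beta)V$, the equation $Ax^+=Ax-f(x)$ reads

$$U^+=0,\qquad g_VV^+=\beta\,(\gamma'x-\gamma),\tag{12}$$

for some $\gamma'\in\partial^\circ\gamma(x)$. The right-hand side is $O(\|U\|^2)$. This proves (b), and hence hemistability.

At $V=0$ the Clarke Jacobian is a single matrix, because $T$ occurs multiplied by $v$. For every $U\ne0$, equation (12) becomes

$$\|U\|v^+=\tfrac12\|U\|^2,\qquad\|U\|z^+=2v^+T(y).$$

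This proves (c).

Finally, an orbit of $\widehat T$ satisfies $\|y_{k+1}\|\le\|U_{k+1}\|\le\frac12\|U_k\|+\|y_{k+1}\|$. So $U_k\to0$ if and only if $y_k\to0$. With (b) and (c), this gives the last assertion. □

**Corollary 4.1** *For each of the following behaviors there is a locally Lipschitz semialgebraic map on $\mathbb R^4$, with a semistable and hemistable zero, that exhibits it.*

*(a) From almost every starting point near the zero, the unique Newton sequence tends to a cycle of period two.*

*(b) Some Newton sequences converge to the zero with ratio exactly $1/2$.*

**Proof:** For (a), take $m=1$ and $T(y)=y$. For small $r$, the Newton map is analytic on the connected set $\{\|V\|<\|U\|,\ \|x\|<r\}$. Its component $z^+$ is not identically zero, so it is nonzero almost everywhere. The same holds with $U$ and $V$ exchanged. Along an orbit of $\widehat T$, the coordinate $y$ is constant and $u$ tends to $|y|/\sqrt3$. For (b), take $T=0$. □

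Part (a) contradicts Theorem 3.2 of [5], and part (b) contradicts its Theorem 3.1. Exact steps are a special case of inexact ones, so Theorems 4.1 and 4.2 of [5] fail as well.

One may ask whether further conditions could lead to a characterization of convergence. For semialgebraic maps described with rational coefficients, semistability and hemistability are first-order statements about real numbers. They are therefore decidable by Tarski's theorem. Local convergence is very different.

Recall that a property is $\Pi^1_1$ if it can be expressed by an arithmetical formula preceded by a universal quantifier over sequences of integers. We use Kleene's theorem [18, Chapter 16]: the property that a recursively enumerable relation $\mathcal R\subset\mathbb N^2$ has no infinite chain $i_0\,\mathcal R\,i_1\,\mathcal R\,i_2\cdots$ is $\Pi^1_1$-complete.

**Theorem 4.2** *Consider locally Lipschitz semialgebraic maps $f:\mathbb R^{12}\to\mathbb R^{12}$, described with rational coefficients, for which $0$ is a semistable and hemistable zero. On this class, local convergence of Newton's method is $\Pi^1_1$-complete.*

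**Proof:** Local convergence says that, for some rational $r>0$, every real sequence that satisfies (2) and starts in $B_r$ tends to $0$. The relation (2) is effectively semialgebraic, and the class $\Pi^1_1$ is closed under quantification over integers. So the property is $\Pi^1_1$. For hardness we construct, from $\mathcal R$, a map $T$ on $\mathbb R^5$ and apply Theorem 4.1.

*The machine.* Take a deterministic machine with two stacks, each holding an infinite word, and with a distinguished state $q_0$. Started in $q_0$, it tries to read a prefix $0^i10^j1$ from the first stack. It then runs a semidecision procedure for $i\,\mathcal R\,j$, working between markers that it writes itself. If the procedure succeeds, it returns to $q_0$ with $0^i1$ removed from the first stack. In every other case it runs forever outside $q_0$. Some run visits $q_0$ infinitely often if and only if $\mathcal R$ has an infinite chain.

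*The coding.* Number the states by integers and the symbols by $0,\dots,p-1$. Code a stack $a_1a_2\cdots$ by $\sum_j2a_j(2p)^{-j}$. Codes with top symbol $a$ lie in $I_a=[\frac{2a}{2p},\frac{2a+1}{2p}]$, and these intervals are disjoint. As in [15], one step of the machine is an affine map on each box $\{q\}\times I_a\times I_{a'}\subset\mathbb R^3$. Any real orbit that stays in the boxes forever describes a run of the machine. Indeed, read the digits of its initial point as long as they are legal, and complete the stacks arbitrarily. The added symbols are never read.

Let $\mathcal B\subset\mathbb R\times\mathbb R^3$ consist of the pairs $(t,\xi)$ such that $\xi$ lies in one of the boxes and

- $t\in[0,1]$, if the state of $\xi$ is not $q_0$;
- $t\in[0,\frac12]\cup\{1\}$, if the state of $\xi$ is $q_0$.

Define maps $\rho$ and $\Xi$ on $\mathcal B$ as follows. If the state is $q_0$ and $t\le\frac12$, put $\rho=2$ and $\Xi=\xi$. Otherwise put $\rho=\frac12$, and let $\Xi$ be the result of one machine step. Extend both to Lipschitz semialgebraic maps on $\mathbb R^4$ by McShane's formula, and truncate $\rho$ to $[\frac12,2]$.

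*The map $T$.* For $e\in\mathbb R$ put

$$e^+=2|e|+\operatorname{dist}((t,\xi),\mathcal B),\qquad\Psi(t,\xi,e)=(1-e^+)_+\;\rho\;(1,\Xi,e^+).$$

The map $\Psi$ is Lipschitz with compact support. Define

$$T(t,t\xi,te)=t\,\Psi(t,\xi,e)\qquad(t>0),$$

and let $T=0$ where the first coordinate is nonpositive. The variables $t$, $\xi$ and $e$ are bounded on the support of $\Psi$, so $T$ is Lipschitz. It is semialgebraic. Quantifier elimination computes a description of $T$, an integer Lipschitz constant, and a description of the map $f$ of Theorem 4.1.

*The orbits of $T$.* If $e^+>0$ at some step, it at least doubles at each later step, so the orbit reaches $0$ in finite time. An orbit that never reaches $0$ therefore has $e=0$ and $(t,\xi)\in\mathcal B$ throughout. It cannot wait in $q_0$ forever, since $t$ doubles while it waits. So it describes an infinite run of the machine. If $\mathcal R$ has no infinite chain, this run visits $q_0$ only finitely often. After the last visit, $t$ is halved at every step. In this case every orbit of $T$ tends to $0$.

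Suppose instead that $\mathcal R$ has an infinite chain. Start in $q_0$ with this chain on the first stack, $e=0$, and $t=2^{-j}$. Then $t$ remains a power of two, the orbit stays in $\mathcal B$, and $t=1$ infinitely often. Since $j$ is arbitrary, orbits that do not tend to $0$ start arbitrarily close to $0$.

By Theorem 4.1, Newton's method for $f$ is locally convergent if and only if $\mathcal R$ has no infinite chain. □

A $\Pi^1_1$-complete property is not arithmetical. Thus any recursively enumerable collection of decidable sufficient conditions, added to semistability and hemistability, misses some semialgebraic equation on which Newton's method is locally convergent.
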